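\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\kR}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hq}{\widehat q}
\newcommand{\tq}{\widetilde q}
\newcommand{\tO}{\widetilde O}
\newcommand{\CTilt}{\texttt{C-Tilt}}
\newcommand{\Certify}{\texttt{Certify}}
\newcommand{\Plan}{\texttt{Plan}}

\title{Minimax Regret in Reinforcement Learning\\ with State-Action Equivalence}
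\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the state-action pairs of a Markov Decision Process (MDP) fall into $C$ known classes with known profiles, a learner can pool its observations within each class. The \texttt{C-UCRL} algorithm of Asadi et al.\ (2019) does so and has regret $\tO(D\sqrt{SCT})$ after $T$ steps, where $S$ is the number of states and $D$ is the diameter. We present a polynomial-time algorithm, \CTilt, that uses the same information and has regret
$\tO\big(\sqrt{HCT}+D\min\{CK,\,C^{2/3}T^{1/3}\}\big)$.
Here $H\le D$ is the span of the optimal bias (taken to be at least $1$) and $K\le S$ is the largest support of a transition. None of $D,H,K,T$ needs to be known. The size of the MDP therefore enters only through logarithms, in the lower-order term as well, even when transitions have full support. We prove a lower bound of $\Omega(\sqrt{DCT})$, which determines the minimax regret up to logarithmic factors once $T\ge C\min\{DK^2,D^3\}$. We also show that if either the classes or the profiles are withheld, the worst-case regret is $\Omega(\sqrt{DSAT})$ with $A$ actions, even for $C\le4$.
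\end{abstract}

\section{Introduction}

We consider Reinforcement Learning (RL) in an unknown finite MDP, along one trajectory and without resets. With $S$ states, $A$ actions and diameter $D$, every learner suffers regret of order $\sqrt{DSAT}$ on some MDP \citep{jaksch}. A large MDP can thus be learned quickly only if it has structure.

\citet{asadi} study the following structure. Two state-action pairs are equivalent if they have the same mean reward and the same transition probabilities after sorting. Many navigation problems have only a handful of such classes, however large they are. Given the $C$ classes and the sorting permutations, called profiles, their algorithm \texttt{C-UCRL} has regret $\tO(D\sqrt{SCT})$.\footnote{Throughout, $\tO$ hides powers of $\log(SAT/\delta)$, and comparisons ignore such factors. The theorem of \citet{asadi} is printed without the factor $D$ in its leading term. That factor is present in their proof until the last inequality; see Remark~\ref{rem:D}.} This bound still grows polynomially with the number of states. We show that this growth can be removed, and we find the right dependence on $D$.

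The main obstacle is that all pairs of a class share one sample. A value function computed from that sample can overfit it, and a uniform bound over value functions costs a factor of the alphabet size. We avoid this by planning in a model that has a short description.

\paragraph{Contributions.}
(i) We define confidence indices whose radius is logarithmic in $S$. (ii) We present \Certify, which starts from a coarse histogram of each class and corrects it only in the directions that the current value function requires. Because profiles are sorted, the whole history of models has description length $\tO(C^{2/3}T^{1/3})$. (iii) The resulting algorithm \CTilt\ has regret $\tO(\sqrt{HCT}+D\min\{CK,C^{2/3}T^{1/3}\})$ (Theorem~\ref{thm:main}). A variant handles weakly communicating MDPs (Corollary~\ref{cor:span}). (iv) We prove that the leading term is optimal, and that it requires knowledge of both classes and profiles (Theorem~\ref{thm:lower}).

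\paragraph{Related Work.}
The closest results are \citep{asadi} and its precursor \citep{maillard}, which reports $\tO(D\sqrt{KCT})$. We know of no better regret bound in terms of $C$ for this model. \citet{lyu} use the same structure in discounted Q-learning. Without structure, the leading term $\sqrt{HSAT}$ was attained by \citet{zhangji}, and tractably by \citet{boone}. The best lower-order terms we know of are due to \citet{zamir}. The table compares these bounds with ours.

\begin{center}\small
\begin{tabular}{lll}
\hline
 & Prior knowledge & Regret, up to logarithms\\ \hline
\citet{asadi} & classes, profiles & $D\sqrt{SCT}$\\
\citet{maillard} & classes, profiles & $D\sqrt{KCT}$\\
Theorem~\ref{thm:main} & classes, profiles & $\sqrt{HCT}+D\min\{CK,C^{2/3}T^{1/3}\}$\\ \hline
\citet{zamir} & $H$, $T$ & $\sqrt{HSAT}+HKSA$\\
Corollary~\ref{cor:span}(i) & classes, profiles, $H$ & $\sqrt{HCT}+H\min\{CK,C^{2/3}T^{1/3}\}$\\ \hline
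\citet{zamir} & $T$ & $\sqrt{HSAT}+H^2S^3A$\\
Corollary~\ref{cor:span}(ii) & classes, profiles, $T$ & $\sqrt{HCT}+C\min\{H^2S^2,H^6\}$\\ \hline
\end{tabular}
\end{center}

Shared noise also appears in the episodic exogenous MDPs of \citet{wan}. Their regret with observed noise grows as the square root of an effective dimension of the noise. We pay logarithms of $SA$ in place of such a factor.

Several of our tools come from elsewhere. Optimism through monotone operators is from \citet{mvp}. Disjoint doubling batches, with one union bound taken jointly over batches, are from \citet{settling}. Our treatment of variances follows these two papers, \citet{azar} and \citet{zamir}; the last also plans by solving a discounted problem. Our reference index is the empirical-likelihood index of \citet{cappe}, in the dual form of \citet{honda}. Histograms for decreasing densities go back to \citet{birge}. The compression of monotone sources, where the exponent $1/3$ is known, is studied by \citet{shamir} and \citet{acharya}, and \citet{hore} also coarsen the Grenander estimator. Correcting a synthetic distribution on violated queries is the idea of \citet{hardt}. That short descriptions prevent overfitting is the principle behind \citep{barron,dwork}. Our contribution is to make such a correction scheme compatible with optimistic planning, at the precision that minimax regret requires.

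\section{Model and Equivalence Classes}

\subsection{The RL Problem}

The MDP has state space $\cS$ of size $S\ge2$, action space $\cA$ of size $A$, kernel $p$, and rewards in $[0,1]$ with means $\mu(s,a)$. Both $p$ and $\mu$ are unknown. At time $t$ the learner plays $a_t$ in state $s_t$, receives $r_t$, and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$.

For a distribution $q$ and a function $f$, write $q[f]$ for the mean, $\Var_q(f)$ for the variance, and $\spn(f)=\max f-\min f$. Let $P_{s,a}=p(\cdot|s,a)$ and $P_t=P_{s_t,a_t}$.

Let $\tau_x(s)$ be the least expected time needed to reach $x$ from $s$. Then $\tau_x(x)=0$, and $\tau_x(s)=1+\min_aP_{s,a}[\tau_x]$ for $s\ne x$. Unless stated otherwise the MDP is communicating, that is, $D=\max_{s,x}\tau_x(s)<\infty$. The optimal gain $g_\star\in[0,1]$ and bias $h_\star$ satisfy
\begin{equation}\label{eq:bellman}
g_\star+h_\star(s)=\max_a\big\{\mu(s,a)+P_{s,a}[h_\star]\big\},
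\end{equation}
and $H:=\max\{1,\spn(h_\star)\}\le D$ \citep{puterman,bartlett}. The regret is $\kR(T)=Tg_\star-\sum_{t\le T}r_t$.

\subsection{Classes, Profiles and Blocks}

\begin{definition}[\citealp{asadi}]
A \emph{profile} of $(s,a)$ is a bijection $\sigma_{s,a}:[S]\to\cS$ for which $i\mapsto p(\sigma_{s,a}(i)|s,a)$ is non-increasing. Two pairs are \emph{equivalent} if these sorted vectors coincide and their mean rewards coincide. The set of classes is $\cC$, and $C=|\cC|$.
\end{definition}

The learner is given $\cC$ and $\boldsymbol\sigma=(\sigma_{s,a})_{s,a}$. Each class $c$ has a mean reward $\mu(c)$ and a non-increasing distribution $q_c$ on $[S]=\{1,\dots,S\}$. Let $K$ be the largest support size of any $q_c$. For $V:\cS\to\mathbb R$ put $V^{s,a}=V\circ\sigma_{s,a}$, so that $P_{s,a}[V]=q_c[V^{s,a}]$ whenever $(s,a)\in c$.

At the $m$-th visit to class $c$, the learner observes the label $X_{c,m}=\sigma_{s_t,a_t}^{-1}(s_{t+1})$. We may assume that all labels $X_{c,m}\sim q_c$, $m\ge1$, are drawn independently in advance and revealed on demand. This does not change the law of the interaction.

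For $j\ge0$, the \emph{block} $b=(c,j)$ consists of visits $2^j,\dots,2^{j+1}-1$ to $c$. Its size is $n_b=2^j$ and its empirical label distribution is $\hq_b$. Distinct blocks have independent labels. Given $\delta\in(0,1)$, set
\[
L_n=2\log\frac{4SA(n+1)}{\delta},\qquad \rho_b=\frac{L_{n_b}}{n_b},\qquad \kappa_b=\min\{K,n_b^{1/3}\}.
\]
Note that $L_n\ge\max\{5,\log(10/\delta)\}$ for all $n\ge1$.

Let $\cB_T$ be the set of blocks completed in the first $T$ steps, and $\Gamma_T=\sum_{b\in\cB_T}\kappa_b$. A class visited $N$ times has at most $\log_2(N+1)$ completed blocks, and their values $n_b^{1/3}$ sum to at most $5N^{1/3}$. By Jensen's inequality,
\begin{equation}\label{eq:Gamma}
|\cB_T|\le CL_T,\qquad |\cB_T|\le\Gamma_T\le\min\{CKL_T,\;5C^{2/3}T^{1/3}\}.
\end{equation}

\section{Equivalence-Aware Confidence Bounds}\label{sec:bounds}

In this section we fix a block $b=(c,j)$ and abbreviate $n=n_b$, $\rho=\rho_b$, $q=q_c$ and $\hq=\hq_b$. The proofs are in Appendix~\ref{app:bounds}.

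\subsection{Bounds for a Fixed Function}

For $f:[S]\to\mathbb R$ and a distribution $\tq$ on $[S]$, define
\begin{align*}
\widehat U_b(f)&=\inf_{\lambda>\max f}\Big\{\lambda-e^{-\rho}\exp\big(\hq[\log(\lambda-f)]\big)\Big\},\\
U_b(\tq,f)&=\inf_{\lambda>\max f}U_b(\tq,f;\lambda),\qquad\text{where}\quad
U_b(\tq,f;\lambda)=\lambda-\frac{e^{-2\rho}}{\tq[1/(\lambda-f)]}.
\end{align*}
The first index depends on the raw sample and serves only in the analysis. The algorithm plans with the second, which depends on the block only through its size. Directly from the definitions, both indices are non-decreasing in $f$, commute with adding a constant to $f$, and lie in $[\min f,\max f]$.

\begin{lemma}[Optimism; after \citealp{cappe}]\label{lem:opt}
For every fixed $f$, $\mathbb P\big(\widehat U_b(f)<q[f]\big)\le(n+1)e^{-L_n}$.
\end{lemma}

We also need Bernstein's inequality in a form that lets us add confidence levels across blocks.

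\begin{lemma}[Deviation level]\label{lem:dev}
For every fixed $f$ there is a function $\xi=\xi_b(f)\ge1$ of the labels of $b$ such that $\E e^{\xi}\le n+4$ and
\[
\hq[f]-q[f]\le2\sqrt{\frac{\xi\,\Var_q(f)}{n}}+\frac{\xi\spn(f)}{n},\qquad
\Var_{\hq}(f)\le2\Var_q(f)+\frac{\xi\spn(f)^2}{n}.
\]
\end{lemma}

\subsection{A Pilot Estimate with a Short Description}

Let $\bar q$ maximize $\hq[\log q']$ over non-increasing distributions $q'$. This is the Grenander estimator, which is computed by pooling adjacent violators. Partition $[S]$ into intervals as follows. If $\bar q$ takes at most $n^{1/3}$ distinct positive values, use the level sets of $\bar q$. Otherwise use the level sets of $\lfloor n^{1/3}\log(1/\bar q)\rfloor$, with $\{\bar q=0\}$ as one interval. The \emph{pilot} $\tq^{\,0}_b$ equals $\hq(I)/|I|$ on each interval $I$.

\begin{lemma}[Pilot]\label{lem:pilot}
The pilot has at most $\kappa_bL_n$ intervals, and $n\,\hq[\log(q/\tq^{\,0}_b)]\le3\kappa_b$.
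\end{lemma}

This is the only place where we use that $q$ is sorted. The pilot can have bias of order $n^{-1/3}$, which is too large for $\sqrt T$ regret, so it must be corrected.

\section{Correcting the Model: The \Certify\ Algorithm}\label{sec:certify}

A \emph{model} stores three items for each visited class $c$: its last completed block $b$, a reward $\widetilde\mu_c\in[0,1]$, and a distribution $\tq_c$. It stores the name of the block and not its labels. We write $n_c=n_b$, $U_c(f)=U_b(\tq_c,f)$ and $\widehat U_c=\widehat U_b$. For an unvisited class we set $n_c=1$, $\widetilde\mu_c=1$ and $U_c(f)=\widehat U_c(f)=\max f$.

\paragraph{Planning.}
Let $\epsilon=1/(4\max_cn_c)$. With $c$ denoting the class of $(s,a)$, define
\[
(\cL V)(s)=\max_a\big\{\widetilde\mu_c+(1-\epsilon)\,U_c(V^{s,a})\big\}.
\]
This is a $(1-\epsilon)$-contraction of $[0,1/\epsilon]^{\cS}$ in the supremum norm. Let \Plan\ be any deterministic routine that reads only the model and returns:
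\begin{itemize}
\item a function $V\in[0,1/\epsilon]^{\cS}$ with $\|V-\cL V\|_\infty\le\epsilon$;
\item a policy $\pi$ that attains the maximum in $\cL V$ to within $\epsilon$;
\item for each pair of a visited class, $\lambda_{s,a}>\max V$ with $U_b(\tq_c,V^{s,a};\lambda_{s,a})\le U_c(V^{s,a})+\epsilon$.
\end{itemize}
Evaluating $U_c$ is a one-dimensional convex problem. Value iteration therefore implements \Plan\ with a number of arithmetic operations polynomial in $S$, $A$ and $1/\epsilon$.

\begin{definition}[Tests and tilts]\label{def:test}
Let $(s,a)$ belong to a visited class $c$ with current block $b$, and let $f=V^{s,a}$. Define
\[
w_0=\frac1{\lambda_{s,a}-f},\qquad
w_i=2-\frac{i\spn(f)}{i\spn(f)+\max f-f}\quad(1\le i\le n_b),
\]
with $w_i=1$ for $i\ge1$ if $f$ is constant. The \emph{test} $(s,a,i)$ \emph{fails} if $\hq_b[\log w_i]-\log\tq_c[w_i]>\rho_b$. The \emph{tilt} $(s,a,i)$ replaces $\tq_c(\cdot)$ by $\tq_c(\cdot)\,w_i(\cdot)/\tq_c[w_i]$.
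\end{definition}

\Certify\ calls \Plan. If some test fails, it applies the corresponding tilt and calls \Plan\ again. It stops when no test fails.

\begin{remark}[Termination]\label{rem:term}
A test fails exactly when its tilt raises the log-likelihood $n_b\hq_b[\log\tq_c]$ by more than $L_{n_b}$. Each block will start from its pilot, whose log-likelihood is at least $-n_b\log(n_bS)\ge-n_bL_{n_b}$. A log-likelihood is never positive, so block $b$ receives at most $n_b$ tilts during the whole run.
\end{remark}

When the tests pass, the model's index is optimistic and close to the empirical mean. This is the content of the next lemma, proved in Appendix~\ref{app:certify}.

\begin{lemma}[Certified index]\label{lem:cert}
If no test of $(s,a)$ fails, then $f=V^{s,a}$ satisfies
\[
\widehat U_c(f)-\epsilon\;\le\;U_c(f)\;\le\;\hq_b[f]+22\sqrt{\rho_b\Var_{\hq_b}(f)}+11\rho_b\spn(f).
\]
\end{lemma}

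\section{Application: The \CTilt\ Algorithm}

\CTilt\ runs in episodes. Each episode begins with a call to \Certify\ and follows the returned policy until some block $b=(c,j)$ is completed. Class $c$ is then \emph{refreshed}: its block becomes $b$, and
\begin{equation}\label{eq:refresh}
\tq_c\leftarrow\tq^{\,0}_b,\qquad
\widetilde\mu_c\leftarrow\min\Big\{1,\ \frac1{n_b}\big\lceil n_b(\widehat\mu_b+\sqrt{\rho_b})\big\rceil\Big\},
\end{equation}
where $\widehat\mu_b$ is the average reward in $b$. The other classes keep their distributions, including past tilts. We write $V_t$ for the value function in use at time $t$. Appendix~\ref{app:code} gives the pseudo-code.

By Remark~\ref{rem:term}, the first $T$ steps make $O(T)$ calls to \Plan. The algorithm thus uses a number of arithmetic operations polynomial in $S$, $A$ and $T$.

\subsection{Known Equivalence Structure}

The functions $V_t$ depend on the data, so the moment bound of Lemma~\ref{lem:dev} does not apply to them. The key step of the analysis shows that their deviation levels are nevertheless small in total. For $b=(c,j)$, let
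\[
\xi_{b,T}=\max\big\{\xi_b\big((V_t-h_\star)^{s,a}\big):\ t\le T,\ (s,a)\in c\big\}.
\]

\begin{proposition}[Total overfitting]\label{prop:total}
With probability at least $1-\delta/5$, for all $T\ge1$,
\[
Z_T:=\sum_{b\in\cB_T}(L_T+\xi_{b,T})\le6L_T^2\,\Gamma_T.
\]
\end{proposition}

The proposition is proved in Appendix~\ref{app:total}. It leads to our main result, proved in Appendix~\ref{app:regret}.

\begin{theorem}[Regret of \CTilt]\label{thm:main}
There is a universal constant $c_0$ such that, in every communicating MDP, \CTilt\ with input $(\cC,\boldsymbol\sigma,\delta)$ satisfies the following. With probability at least $1-\delta$, for all $T\ge1$,
\[
\kR(T)\le c_0\Big(L_T\sqrt{HCT}+L_T^3\,D\min\big\{CK,\;C^{2/3}T^{1/3}\big\}\Big).
\]
\end{theorem}

The regret is thus $\tO(\sqrt{DCT})$ as soon as $T\ge C\min\{DK^2,D^3\}$. This improves on \texttt{C-UCRL} by a factor $\sqrt{DS}$. Moreover $\kR(T)\le T$ and $\min\{x,y\}\le x^{1/4}y^{3/4}$, so the regret is $\tO(D^{3/4}\sqrt{CT})$ at every horizon.

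The diameter can be removed by clipping the span of the value function, as in \citep{fruit,zamir}. For $B\ge1$, let $\Pi V=\min\{V,\min V+B\}$. In the \emph{clipped} variant, \Plan\ finds $V'\in[0,1/\epsilon]^\cS$ with $\|V'-\cL\Pi V'\|_\infty\le\epsilon$. It returns $V=\Pi V'$, with $\pi$ and $\lambda_{s,a}$ chosen for $V$ as before.

\begin{corollary}[Weakly communicating MDPs]\label{cor:span}
Suppose only that the MDP is weakly communicating, so that \eqref{eq:bellman} holds.
\begin{enumerate}
\item[(i)] If $B\ge H$, the clipped variant satisfies Theorem~\ref{thm:main} with $B$ in place of $D$.
\item[(ii)] Given $T\ge C$, take $B=\max\{(T/C)^{1/6},\sqrt{T/(CS^2)}\}$. Then, with probability at least $1-\delta$, $\kR(T)=\tO\big(\sqrt{HCT}+C\min\{H^2S^2,H^6\}\big)$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds and Unknown Equivalence Structure}

\begin{theorem}[Lower bounds]\label{thm:lower}
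There is a universal constant $c_1>0$ with the following property. Let $S\ge4$ be a power of two, $A\ge2$ and $D\ge8\log_2S$. Fix any learner. The MDPs below have $S$ states, $A$ actions and diameter at most $D$.
\begin{enumerate}
\item[(i)] Suppose the learner is given $\cC$ and $\boldsymbol\sigma$. If $18\le C\le2+S(A-1)/2$ and $T\ge DC$, then $\E\kR(T)\ge c_1\sqrt{DCT}$ on some MDP with $C$ classes.
\item[(ii)] Suppose the learner is given only one of $\cC$ and $\boldsymbol\sigma$. If $S(A-1)\ge64$ and $T\ge DSA$, then $\E\kR(T)\ge c_1\sqrt{DSAT}$ on some MDP with at most four classes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With $\delta=1/T$, Theorem~\ref{thm:main} matches part~(i) up to logarithmic factors for $T\ge C\min\{DK^2,D^3\}$. Part~(ii) concerns the unknown structure, whose regret analysis \citet{asadi} left open. It shows that a small number of classes does not by itself improve the worst-case rate there.

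\begin{remark}\label{rem:D}
Take $S=4$, $A=9$, $C=18$ and $T=D^2$ in part~(i). The regret is then $\Omega(D^{3/2})$, whereas $\sqrt{SCT}+DC=O(D)$. So the leading term of \texttt{C-UCRL} must depend on $D$. This is why we compare with $\tO(D\sqrt{SCT})$, the bound that its proof gives.
\end{remark}

\section{Conclusion}

With known classes and profiles, the regret need depend on the numbers of states and actions only logarithmically. Its minimax order is $\sqrt{DCT}$, up to logarithms, for $T\ge C\min\{DK^2,D^3\}$. For horizons between $DC$ and this threshold, our bounds differ by a further factor of at most $D^{1/4}$, and we do not know which is tight. We have not optimized constants or logarithms, and we have not evaluated \CTilt\ numerically.

\appendix

\section{Pseudo-Code of \CTilt}\label{app:code}

\noindent\textbf{Input:} $\cC$, $\boldsymbol\sigma$, $\delta$. Mark all classes as unvisited, and repeat the following steps.
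\begin{enumerate}
\item Compute $(V,\pi,\lambda)$ by applying \Plan\ to the current model.
\item If some test of Definition~\ref{def:test} fails, apply the tilt of the first one in a fixed order, and go to Step~1.
\item Play $a_t=\pi(s_t)$, recording rewards and labels, until a block is completed.
\item Refresh the class of that block by \eqref{eq:refresh}.
\end{enumerate}
Steps 1 and 2 form \Certify.

\section{Proofs of Lemmas \ref{lem:opt}, \ref{lem:dev} and \ref{lem:pilot}}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
If $q[f]=\max f$, then $f$ equals its maximum at every label, and $\widehat U_b(f)=\max f$. Otherwise let $y=(f-q[f])/(\max f-q[f])\le1$. For $\theta\in[0,1]$ let $M(\theta)=\prod_X(1-\theta y(X))$, where $X$ runs over the $n$ labels of the block. Then $M\ge0$ and $\E M(\theta)=1$.

Suppose $\widehat U_b(f)<q[f]$. Then some $\lambda>\max f$ satisfies $\hq\big[\log\frac{\lambda-f}{\lambda-q[f]}\big]>\rho$. Equivalently, $M(\theta_0)>e^{L_n}$ for $\theta_0=(\max f-q[f])/(\lambda-q[f])\in(0,1)$.

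The function $M^{1/n}$ is a geometric mean of non-negative affine functions, so it is concave. It therefore lies above the tent function that vanishes at $0$ and $1$ and agrees with it at $\theta_0$. Integrating the $n$-th power gives $\int_0^1M\ge M(\theta_0)/(n+1)>e^{L_n}/(n+1)$. Since $\E\int_0^1M=1$, Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
If $f$ is constant, take $\xi=1$. Otherwise let $y=(f-q[f])/\spn(f)\in[-1,1]$ and $v=q[y^2]$. Define
\[
\psi_0=y^2-2v,\qquad \psi_i=\frac yi-\frac v{i^2}\quad(1\le i\le n),\qquad
\xi=\max\Big\{1,\max_{0\le i\le n}n\,\hq[\psi_i]\Big\}.
\]
We have $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x+x^2$ for $x\le1$. Hence $q[e^{\psi_i}]\le1$ for every $i$, and $\E e^\xi\le e+n+1\le n+4$.

The case $i=0$ gives $\hq[y^2]\le2v+\xi/n$, which implies the variance bound. For $i\ge1$ we get $\hq[y]\le v/i+i\xi/n$. The choice $i=\max\{1,\lceil\sqrt{nv/\xi}\,\rceil\}\le n$ gives the bound on the mean.
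\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $J$ be a level set on which $\bar q>0$. For small $|u|$, the distribution $\bar q\,(1+u\mathbf 1_J)/(1+u\bar q(J))$ is still non-increasing. Optimality at $u=0$ gives $\bar q(J)=\hq(J)$. This has three consequences. Each such $J$ contains a label, so there are at most $K$ of them. The positive values of $\bar q$ are at least $1/(nS)$. Finally, the pilot is the average of $\bar q$ on each interval of the partition.

Since $q$ is non-increasing, $\hq[\log q]\le\hq[\log\bar q]$. Since $\bar q/\tq^{\,0}_b$ is constant on each $J$,
\[
\hq[\log(q/\tq^{\,0}_b)]\le\hq[\log(\bar q/\tq^{\,0}_b)]=\mathrm{KL}(\bar q\,\|\,\tq^{\,0}_b).
\]
If $\bar q$ has at most $n^{1/3}$ positive values, then $\tq^{\,0}_b=\bar q$ and there are at most $\kappa_b+1$ intervals. Otherwise $K>n^{1/3}=\kappa_b$, and there are at most $\kappa_b\log(nS)+2$ intervals. In that case $|\log(\bar q/\tq^{\,0}_b)|\le1/\kappa_b$ on the common support. Bounding the divergence by the $\chi^2$ divergence gives
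\[
n\,\mathrm{KL}(\bar q\,\|\,\tq^{\,0}_b)\le n(e^{1/\kappa_b}-1)^2\le3n/\kappa_b^2=3\kappa_b.
\]
In both cases the number of intervals is at most $\kappa_bL_n$, because $L_n\ge\log(nS)+2$.
\end{proof}

\section{Proof of Lemma \ref{lem:cert}}\label{app:certify}

Write $\tq=\tq_c$, $\hq=\hq_b$, $\rho=\rho_b$ and $n=n_b$.

\paragraph{Lower bound.}
Let $\lambda=\lambda_{s,a}$. As test $0$ does not fail,
$1/\tq[1/(\lambda-f)]\le e^{\rho}\exp(\hq[\log(\lambda-f)])$. Hence
\[
U_c(f)+\epsilon\ge U_b(\tq,f;\lambda)\ge\lambda-e^{-\rho}\exp\big(\hq[\log(\lambda-f)]\big)\ge\widehat U_c(f).
\]

\paragraph{Upper bound.}
The claim is trivial for constant $f$. Otherwise fix $1\le i\le n$ and put
\[
z=i\spn(f),\qquad \lambda=\max f+z,\qquad u=\frac z{\lambda-f}\in[\tfrac12,1],\qquad m=\hq[u],\qquad v=\Var_{\hq}(u).
\]
Then $w_i=2-u\in[1,\frac32]$. On this interval $(\log)''\ge-1$, so $\hq[\log w_i]\ge\log(2-m)-v/2$. As test $i$ does not fail,
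\[
2-\tq[u]\ge(2-m)e^{-\rho-v/2}\ge2-m-\tfrac32(\rho+v/2).
\]
Thus $\tq[u]-m\le\frac32\rho+\frac34v$. On $[\frac12,1]$ we have
\[
\frac1m-\frac{x-m}{m^2}\le\frac1x\le\frac1m-\frac{x-m}{m^2}+8(x-m)^2.
\]
It follows that $1/\tq[u]\ge1/m-6\rho-3v$ and $\hq[1/u]\le1/m+8v$. Now use $\lambda=\hq[f]+z\,\hq[1/u]$ and $1/\tq[u]\le2$:
\[
U_c(f)\le\lambda-\frac{e^{-2\rho}z}{\tq[u]}\le\lambda-\frac z{\tq[u]}+4\rho z\le\hq[f]+z(10\rho+11v).
\]
The function $u$ is a $(1/z)$-Lipschitz transform of $f$, so $v\le\Var_{\hq}(f)/z^2$. Hence
\[
U_c(f)\le\hq[f]+11\big(\rho z+\Var_{\hq}(f)/z\big).
\]
Let $z_0=\sqrt{\Var_{\hq}(f)/\rho}$ and take $i=\max\{1,\lceil z_0/\spn(f)\rceil\}$, which is at most $n$ because $\rho\ge1/n$. Then $z_0\le z\le z_0+\spn(f)$, and the claim follows. \qed

\section{Proof of Proposition \ref{prop:total}}\label{app:total}

\paragraph{Transcripts.}
We record each change of the model by a symbol.
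\begin{itemize}
\item A \emph{refresh symbol} names a class $c$, a reward, and a histogram on $k$ intervals of $[S]$. If $c$ has had $j$ earlier refreshes and $n=2^j$, the reward and the interval masses must lie in $\{0,1/n,\dots,1\}$. We give this symbol length $(k+1)L_n$.
\item A \emph{tilt symbol} is a triple $(s,a,i)$, where the class of $(s,a)$ has been refreshed, its current block has size $n$, and $0\le i\le n$. We give this symbol length $L_n/2$.
\end{itemize}
A \emph{word} $\omega$ is a non-empty finite sequence of symbols obeying these rules. Its length $\ell(\omega)$ is the sum of the lengths of its symbols.

Fix a prefix, and note that $e^{-L_n}\le e^{-L_n/2}\le1/(4SA(n+1))$. The tilt symbols that may follow have total weight $\sum e^{-\ell}\le1/4$. There are at most $(S(n+1))^k$ histograms with $k$ intervals, so the refresh symbols that may follow have total weight at most $\frac{C}{4SA}\sum_{k\ge1}4^{-k}\le1/4$. Therefore
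\begin{equation}\label{eq:kraft}
\sum_\omega e^{-\ell(\omega)}\le\sum_{m\ge1}2^{-m}=1.
\end{equation}

Every word can be replayed without any data. Indeed, \Plan\ reads only the model, and the effect of a tilt is determined by its symbol, the model and the output of \Plan. A word $\omega$ thus defines the following non-random objects:
\begin{itemize}
\item the set $\cB(\omega)$ of blocks that it refreshes;
\item for each $b\in\cB(\omega)$, the last distribution $\tq^{\,\omega}_b$ attached to $b$;
\item the set $\mathcal V(\omega)$ of value functions that \Plan\ returns just before a refresh symbol or at the end of $\omega$. It has at most $|\cB(\omega)|+1$ elements.
\end{itemize}

\paragraph{Two bounds valid for all words.}
For $b=(c,j)\in\cB(\omega)$, let $\xi_b(\omega)$ be the maximum of $\xi_b((V-h_\star)^{s,a})$ over $V\in\mathcal V(\omega)$ and $(s,a)\in c$. By Lemma~\ref{lem:dev},
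\[
\E e^{\xi_b(\omega)}\le M_b(\omega):=(|\cB(\omega)|+1)\,SA\,(n_b+4).
\]
Also $\E\exp\big(n_b\hq_b[\log(\tq^{\,\omega}_b/q_c)]\big)\le1$, since this is the mean of a likelihood ratio. Blocks are independent, so both bounds multiply over $b\in\cB(\omega)$. Apply Markov's inequality to each product at level $\delta e^{-\ell(\omega)}/10$, and sum over words using \eqref{eq:kraft}. With probability at least $1-\delta/5$, every word satisfies
\begin{align}
\sum_{b=(c,j)\in\cB(\omega)}n_b\,\hq_b[\log(\tq^{\,\omega}_b/q_c)]&\le\ell(\omega)+L_1,\label{eq:lik}\\
\sum_{b\in\cB(\omega)}\big(\xi_b(\omega)-\log M_b(\omega)\big)&\le\ell(\omega)+L_1.\label{eq:xi}
\end{align}

\paragraph{The actual transcript is short.}
Fix $T$, and write $L=L_T$ and $\Gamma=\Gamma_T\ge1$. Let $\omega$ be the word that \CTilt\ has produced when it chooses $a_{T+1}$. Then $\cB(\omega)=\cB_T$, and $V_t\in\mathcal V(\omega)$ for all $t\le T$.

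Split $\ell(\omega)=\ell_{\rm ref}+\ell_{\rm tilt}$ according to the type of symbol. By Lemma~\ref{lem:pilot},
\[
\ell_{\rm ref}\le\sum_{b\in\cB_T}(\kappa_bL+1)L\le2L^2\Gamma.
\]
Each tilt that the algorithm performs raises the log-likelihood of its block by more than twice the length of its symbol. By Lemma~\ref{lem:pilot} again, the left side of \eqref{eq:lik} is therefore at least $2\ell_{\rm tilt}-3\Gamma$. Rearranging \eqref{eq:lik} and using $L\ge5$,
\[
\ell_{\rm tilt}\le\ell_{\rm ref}+3\Gamma+L\le3L^2\Gamma,\qquad\text{so}\qquad\ell(\omega)\le5L^2\Gamma.
\]
Finally, $\xi_{b,T}\le\xi_b(\omega)$ and $M_b(\omega)\le(T+1)SA(T+4)\le e^L$. Hence \eqref{eq:xi} gives
$Z_T\le5L^2\Gamma+L+2L|\cB_T|\le6L^2\Gamma$. \qed

\section{Regret Analysis of \CTilt: Proof of Theorem \ref{thm:main}}\label{app:regret}

We write $\lesssim$ for inequality up to a universal constant. Let $\E_t$ denote expectation given the observed history up to and including $(s_t,a_t)$. We use the following standard form of Freedman's inequality. If $Y_t\le R$ are martingale differences and $0<\eta\le1/R$, then with probability at least $1-\delta'$, for all $T$,
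\begin{equation}\label{eq:freedman}
\sum_{t\le T}Y_t\le\eta\sum_{t\le T}\E_tY_t^2+\frac{\log(1/\delta')}\eta.
\end{equation}
It follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality.

\begin{lemma}[Total variance]\label{lem:var}
Let $F_t:\cS\to\mathbb R$ be determined by the history up to $(s_t,a_t)$, with $\spn(F_t)\le R$. Let $m_T=1+|\{t<T:F_{t+1}\ne F_t\}|$. With probability at least $1-\delta/10$, for all $T$,
\[
\sum_{t\le T}\Var_{P_t}(F_t)\le4R\sum_{t\le T}\big(F_t(s_t)-P_t[F_t]\big)_++R^2(2m_T+16L_1).
\]
\end{lemma}

\begin{proof}
Subtracting $\min F_t$, we may assume $0\le F_t\le R$. Write
\[
\Var_{P_t}(F_t)=\big(P_t[F_t^2]-F_t(s_{t+1})^2\big)+\big(F_t(s_{t+1})^2-F_t(s_t)^2\big)+\big(F_t(s_t)^2-P_t[F_t]^2\big).
\]
The third term is at most $2R(F_t(s_t)-P_t[F_t])_+$. The second terms telescope to at most $m_TR^2$. The first terms are martingale differences bounded by $R^2$, with conditional variance at most $4R^2\Var_{P_t}(F_t)$. By \eqref{eq:freedman} with $\eta=1/(8R^2)$, they sum to at most $\frac12\sum_t\Var_{P_t}(F_t)+8R^2L_1$. Rearranging gives the claim.
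\end{proof}

\paragraph{The good event.}
We require the following for every block $b=(c,j)$ and every $(s,a)\in c$:
\begin{enumerate}
\item[(a)] $\widehat U_b(F^{s,a})\ge P_{s,a}[F]$ for each of the $S+1$ functions $F\in\{h_\star\}\cup\{-2\tau_x:x\in\cS\}$;
\item[(b)] $\xi_b(h_\star^{s,a})\le L_{n_b}$;
\item[(c)] $|\widehat\mu_b-\mu(c)|\le\sqrt{\rho_b}$, if $b$ is ever completed.
\end{enumerate}
Use Lemma~\ref{lem:opt} for (a), Lemma~\ref{lem:dev} with Markov's inequality for (b), and the Azuma--Hoeffding inequality for (c). The blocks of size $n$ violate one of these conditions with probability at most
\[
SA\big((S+1)(n+1)+(n+4)+2\big)e^{-L_n}\le4S^2A(n+1)e^{-L_n}\le\frac\delta{4(n+1)}.
\]
The sum over $n=2^j$ is at most $\delta/2$. We also require the event of Proposition~\ref{prop:total}, and three martingale events introduced below, each failing with probability at most $\delta/10$. The total failure probability is at most $\delta$.

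By (c) and \eqref{eq:refresh}, a class with current block $b$ satisfies $0\le\widetilde\mu_c-\mu(c)\le3\sqrt{\rho_b}$. For an unvisited class, $\widetilde\mu_c\ge\mu(c)$ and the inequality in (a) holds trivially for $\widehat U_c$.

\paragraph{Optimism and span.}
Let $(V,\pi)$ be returned by \Certify, and set $g=\epsilon\max V+2\epsilon\le3/2$. Recall that $\min V\le U_c(V^{s,a})\le\max V$. The guarantees of \Plan\ and the lower bound of Lemma~\ref{lem:cert} give
\begin{align}
g+V(s)&\ge\widetilde\mu_c+\widehat U_c(V^{s,a})&&\text{for all }(s,a),\label{eq:super}\\
g+V(s)&\le\widetilde\mu_c+U_c(V^{s,a})+\epsilon\,(4+\spn(V))&&\text{for }a=\pi(s).\label{eq:sub}
\end{align}

Let $s$ minimize $V-h_\star$, with minimum value $m$, and let $a$ attain the maximum in \eqref{eq:bellman}. Since $V\ge h_\star+m$, inequality \eqref{eq:super}, monotonicity and (a) yield
\[
g+V(s)\ge\mu(s,a)+P_{s,a}[h_\star]+m=g_\star+V(s).
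\]

Next let $x$ maximize $V$, and let $s$ minimize $V+2\tau_x$, with minimum value $m$. If $s\ne x$, choose $a$ with $P_{s,a}[\tau_x]=\tau_x(s)-1$. The same reasoning gives $g+V(s)\ge m-2P_{s,a}[\tau_x]=V(s)+2$, which contradicts $g\le3/2$. So $s=x$, and $V\ge\max V-2\tau_x$. With $g_t$ the value of $g$ at time $t$, we have shown that
\begin{equation}\label{eq:optspan}
g_t\ge g_\star\qquad\text{and}\qquad\spn(V_t)\le2D\qquad\text{for all }t.
\end{equation}
Whenever we apply a martingale inequality below, we replace $V_t$ by $0$ if $\spn(V_t)>2D$. This makes the increments surely bounded, and changes nothing on the good event.

\paragraph{Control of one step.}
Fix $T$. Write $L=L_T$, $Z=Z_T$ and $N=|\cB_T|$, so that $LN\le Z$. Put
\[
W_t=V_t-h_\star,\qquad v_t^\star=\Var_{P_t}(h_\star),\qquad v_t=\Var_{P_t}(W_t),\qquad
e_t=g_t+V_t(s_t)-\mu(s_t,a_t)-P_t[V_t].
\]
Suppose the class $c$ of $(s_t,a_t)$ has current block $b$, and set $n_t=n_b$ and $\zeta_t=L+\xi_{b,T}$. Let $f=V_t^{s_t,a_t}$. By \eqref{eq:sub}, \eqref{eq:optspan}, Lemma~\ref{lem:cert} and $\epsilon\le1/n_t$,
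\[
e_t\le3\sqrt{\rho_b}+\big(\hq_b[f]-q_c[f]\big)+22\sqrt{\rho_b\Var_{\hq_b}(f)}+22\rho_bD+6D/n_t.
\]
Split $f=h_\star^{s_t,a_t}+W_t^{s_t,a_t}$. The first part has span at most $D$ and deviation level at most $L$, by (b). The second has span at most $3D$ and deviation level at most $\zeta_t$. Lemma~\ref{lem:dev} gives
\begin{align*}
\hq_b[f]-q_c[f]&\le2\sqrt{Lv_t^\star/n_t}+2\sqrt{\zeta_tv_t/n_t}+4D\zeta_t/n_t,\\
\sqrt{\Var_{\hq_b}(f)}&\le\sqrt{2v_t^\star}+\sqrt{2v_t}+4D\sqrt{\zeta_t/n_t}.
\end{align*}
Since $\rho_b\le L/n_t\le\zeta_t/n_t$, we obtain
\begin{equation}\label{eq:step}
(e_t)_+\lesssim\sqrt{\frac{L(1+v_t^\star)}{n_t}}+\sqrt{\frac{\zeta_tv_t}{n_t}}+\frac{D\zeta_t}{n_t}.
\end{equation}
At the first visit to a class, $e_t\le4D$, so \eqref{eq:step} holds with $n_t=1$ and $\zeta_t=L$.

\paragraph{Summing over time.}
Block $b$ is current during at most $2n_b$ visits to its class, and each first visit completes a block. Hence $\sum_{t\le T}1/n_t\le3N$ and $\sum_{t\le T}\zeta_t/n_t\le3Z$. Let
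\[
\Sigma=\sum_{t\le T}(e_t)_+,\qquad Q_\star=\sum_{t\le T}v_t^\star,\qquad Q=\sum_{t\le T}v_t.
\]
By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Sigma}
\Sigma\lesssim\sqrt{LN(T+Q_\star)}+\sqrt{ZQ}+DZ.
\end{equation}

\paragraph{Control of the variances.}
By \eqref{eq:bellman}, $\Delta_t:=g_\star+h_\star(s_t)-\mu(s_t,a_t)-P_t[h_\star]\ge0$. In particular $P_t[h_\star]-h_\star(s_t)\le1$. Moreover, by \eqref{eq:optspan},
\[
W_t(s_t)-P_t[W_t]=e_t-(g_t-g_\star)-\Delta_t\le e_t.
\]
Apply Lemma~\ref{lem:var} to $-h_\star$ with $R=H$, and to $W_t$ with $R=3D$ and $m_T\le N+1$. This gives
\begin{equation}\label{eq:Q}
Q_\star\lesssim HT+H^2L,\qquad Q\lesssim D\Sigma+D^2Z.
\end{equation}
Substitute into \eqref{eq:Sigma}, using $1\le H\le D$ and $LN\le Z$. We get $\Sigma\lesssim\sqrt{LNHT}+\sqrt{DZ\Sigma}+DZ$. Solving this quadratic inequality in $\sqrt\Sigma$,
\begin{equation}\label{eq:Sigma2}
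\Sigma\lesssim\sqrt{LNHT}+DZ.
\end{equation}

\paragraph{Final control.}
Let $Y_t=\mu(s_t,a_t)-r_t+P_t[V_t]-V_t(s_{t+1})$. Since $g_t\ge g_\star$,
\[
\kR(T)\le\sum_{t\le T}e_t+\sum_{t\le T}Y_t+\sum_{t\le T}\big(V_t(s_{t+1})-V_t(s_t)\big).
\]
The first sum is at most $\Sigma$. The last telescopes within episodes to at most $2D(N+1)$.

The $Y_t$ are martingale differences with $|Y_t|\le3D$ and $\E_tY_t^2\le3(1+v_t^\star+v_t)$. Apply \eqref{eq:freedman} for every integer $i\ge1$, with $\eta=1/(3Di)$ and $\delta'=\delta/(10i(i+1))$. For $i\le T$ we have $\log(1/\delta')\le L$. Let $\Lambda=\sum_{t\le T}\E_tY_t^2\le9D^2T$, and choose $i=\max\{1,\lceil\sqrt{\Lambda/L}/(3D)\rceil\}\le T$. Then
\[
\sum_{t\le T}Y_t\le2\sqrt{L\Lambda}+3DL\lesssim\sqrt{L(T+Q_\star+Q)}+DL\lesssim\sqrt{LHT}+\Sigma+DZ,
\]
where the last step uses \eqref{eq:Q}. With \eqref{eq:Sigma2} and Proposition~\ref{prop:total},
\[
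\kR(T)\lesssim\sqrt{LNHT}+DZ\lesssim\sqrt{LNHT}+DL^2\Gamma_T.
\]
The theorem now follows from \eqref{eq:Gamma}. \qed

\subsection{Proof of Corollary \ref{cor:span}}

(i) The map $\Pi$ is monotone and commutes with constants, so $\cL\Pi$ is still a contraction. The clipped \Plan\ reads only the model, so Lemma~\ref{lem:cert} and Proposition~\ref{prop:total} are unchanged. Clipping gives $\spn(V)\le B$, and we drop the functions $\tau_x$ from the good event.

Inequality \eqref{eq:sub} still holds because $V\le V'$. Inequality \eqref{eq:super} holds at every state with $V(s)=V'(s)$. To obtain $g\ge g_\star$, it suffices to find a minimizer of $V-h_\star$ among these states. Suppose a minimizer $s$ has $V(s)<V'(s)$, so that $V(s)=\min V+B$. Let $s'$ minimize $V'$. Then $V(s')=V'(s')$, and
\[
V(s')-h_\star(s')\le V(s)-B-h_\star(s)+H\le V(s)-h_\star(s).
\]
So $s'$ is also a minimizer. The rest of the proof uses $D$ only through $1\le H\le D$ and $\spn(V_t)\le2D$, and both hold with $B$ in place of $D$.

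(ii) This tuning follows \citet{zamir}. The chosen $B$ satisfies $B\min\{CS,C^{2/3}T^{1/3}\}\le\sqrt{CT}$. If $B\ge H$, part~(i) gives $\tO(\sqrt{HCT})$. If $B<H$, then $\kR(T)\le T<C\min\{H^6,H^2S^2\}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We adapt the tree construction of \citet{jaksch} and \citet[Chapter~38]{lattimore}. The additional requirement is that the information given to the learner must not reveal the best action.

\paragraph{Construction.}
Let $S=2^{d+1}$ and $\theta=2/D\le1/8$. The states are the nodes of a complete binary tree of depth $d$, together with a goal. The learner starts at the root. The reward is $1$ at the goal and $0$ elsewhere. At an internal node, the first action leads to the left child and the others lead to the right child. At the goal, every action leads to the root with probability $\theta$ and stays otherwise.

Among the pairs at the leaves, we choose $m$ \emph{arms}, where $16\le m\le S(A-1)/2$, leaving each leaf at least one other action. These other actions lead to the root. Arm $j$ leads to the goal with probability $\theta_j\ge\theta$ and stays otherwise. The diameter is at most $2d+1+1/\theta\le D$.

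Assume $T\ge Dm$ and let $\alpha=\frac1{32}\sqrt{m\theta/T}\le\theta$. In the MDP $M_0$, all $\theta_j$ equal $\theta$. In $M_i$, the value $\theta_i$ is raised to $\theta+\alpha$. We first consider a learner that receives the same input in all these MDPs.

\paragraph{The good arm is rarely played.}
Let $N_j$ be the number of pulls of arm $j$ in $T$ steps, and $N=\sum_jN_j$. Choose $i$ with $\E_0N_i\le T/m$. The divergence between one pull of arm $i$ under $M_0$ and under $M_i$ is at most $2\alpha^2/\theta$. By the chain rule and Pinsker's inequality,
\[
\E_iN_i\le\frac Tm+T\alpha\sqrt{\frac T{m\theta}}\le\frac{3T}{32}.
\]

\paragraph{The regret is large.}
In $M_i$, the policy that goes to arm $i$ and pulls it has gain
\[
g=\Big(1+\theta d+\frac\theta{\theta+\alpha}\Big)^{-1}\ge\frac13.
\]
Let $G$ be the number of steps spent at the goal. The expected regret is at least $Tg-\E_iG$. If $\E_iG\le T/4$, this is at least $T/12\ge\sqrt{DmT}/12$.

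Suppose instead that $\E_iG>T/4$. The goal is left no more often than it is entered, so $\theta\,\E_iG\le2\theta\,\E_iN$. Hence $\E_iN\ge T/8$ and $\E_i[N-N_i]\ge T/32$.

Define $h=-g(d-k)$ at depth $k$, and $h=g/(\theta+\alpha)$ at the goal. Consider the quantity $g+h(s)-\mu(s,a)-P_{s,a}[h]$. It vanishes at internal nodes, at the goal and at arm $i$. It is positive for the actions that return to the root. At every other arm it equals $g\alpha/(\theta+\alpha)\ge\alpha/(6\theta)$. Sum it along the trajectory, and use that $h$ is smallest at the root:
\begin{equation}\label{eq:lb}
Tg-\E_iG\ge\frac\alpha{6\theta}\cdot\frac T{32}=\frac{\sqrt{DmT/2}}{6144}.
\end{equation}
The bound \eqref{eq:lb} therefore holds in both cases.

\paragraph{Proof of (i).}
Take $m=C-2$. Give the learner the partition formed by the deterministic pairs, the goal pairs, and the $m$ arms as singletons. Give it one set of profiles valid for all the $M_i$, which exists because every $\theta_j<1/2$.

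Now add $j\eta$ to each $\theta_j$ in $M_i$. For small $\eta>0$ the arms are pairwise inequivalent, so the learner's input is exactly the equivalence structure of the perturbed MDP. The diameter is still at most $D$ and the optimal gain is still at least $g$. The expected reward over $T$ steps is a polynomial in $\eta$. Hence, for small $\eta$, the expected regret is at least half the right side of \eqref{eq:lb}.

\paragraph{Proof of (ii).}
If only $\boldsymbol\sigma$ is given, take $m=S(A-1)/2$ with no perturbation. The MDPs $M_i$ share their profiles and have four classes, so \eqref{eq:lb} applies.

If only $\cC$ is given, let an arm consist of one action at two sibling leaves, so that $m=S(A-1)/4$. An ordinary arm leads to the goal with probability $\theta$, to the sibling with probability $\theta+\alpha$, and stays otherwise. In $M_i$, arm $i$ has the first two probabilities exchanged. All arms are then equivalent, so all these MDPs have the same three classes.

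The divergence per pull of arm $i$ is $\alpha\log(1+\alpha/\theta)\le\alpha^2/\theta$. Each arm remains available until the goal is reached, and $h$ vanishes on all leaves. The diameter bound and the derivation of \eqref{eq:lb} are therefore unchanged. In both cases $SA/8\le m\le SA$, which completes the proof. \qed

\end{document}
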